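# A Short Proof of the Regret Bounds in Multi-Label Classification: The Case of Hamming and Subset Zero-One Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-label prediction that is optimal for one loss can be poor for another. Dembczyński, Waegeman, Cheng and Hüllermeier determined the worst case for two standard losses on $m$ labels. The subset 0/1 regret of a Hamming-optimal prediction has supremum $1/2$, and for $m>3$ the Hamming regret of a subset-optimal prediction has supremum $(m-2)/(m+2)$. The difficult part is the upper bound in the second statement. This paper derives it from a stronger, multiplicative inequality: the Hamming risk of a joint mode is at most $m/2$ times that of any prediction. The inequality is proved by adding up three rows of a table. All proofs are self-contained and cover strictness, tightness and ties.

## 1 Introduction

In *multi-label classification* (MLC), one predicts a vector of $m$ binary labels. The subset 0/1 loss calls for the most probable vector, whereas the Hamming loss calls for the most probable value of each label. The main result of Dembczyński et al. [1, Propositions 3 and 4] gives the exact worst-case cost of confusing the two: $1/2$ in one direction and $(m-2)/(m+2)$ in the other.

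For the second constant, [1] constructs nearly extremal distributions but omits the proof of the upper bound. The closest earlier work is the journal version [2]. As I recall it (I have not rechecked its appendix), the proof there writes the worst case as a mixed integer program, reduces it to a linear program in the $2^m$ probabilities, and verifies the Karush–Kuhn–Tucker conditions at a candidate optimum.

The proof given here bounds the *ratio* of the two Hamming risks instead of their difference. This makes the problem local: only the competing prediction and its $m$ neighbors can count against the ratio bound. The regret bound then follows because the two risks sum to at most one.

The ratio bound and this use of it are, to my knowledge, new. The easy argument for the constant $1/2$ and both extremal constructions are due to [1], and are included with small changes for completeness. Related analyses exist for the F-measure [3] and for molecular retrieval [4]. The latter bounds the regret of the mode in terms of its probability and the similarities between candidates. It also has an appendix on bounds depending only on $m$, whose proofs I have not seen in full. No result from these papers is assumed below.

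Section 2 fixes the notation, Section 3 contains the proofs, and Section 4 concludes.

## 2 Multi-Label Classification

This section recalls the setting of [1].

### 2.1 Problem Statement

The hypothesis space is unconstrained, so predictions can be studied one instance at a time. Fix an instance, and let $p$ be the conditional distribution of its label vector $\mathbf Y=(Y_1,\dots,Y_m)$ on $\mathcal Y=\{0,1\}^m$. No assumption is made on $p$. A prediction is a vector $\mathbf h\in\mathcal Y$.

### 2.2 Loss Functions

Let $d_H(\mathbf y,\mathbf h)$ be the number of coordinates in which $\mathbf y$ and $\mathbf h$ differ. The Hamming loss is $d_H(\mathbf y,\mathbf h)/m$, and the subset 0/1 loss is the indicator of $\mathbf y\ne\mathbf h$. Their expectations are the risks

$$
R_H(\mathbf h)=\frac1m\,\mathbb E\,d_H(\mathbf Y,\mathbf h)=\frac1m\sum_{i=1}^m\Pr(Y_i\ne h_i),
\qquad
R_s(\mathbf h)=1-p(\mathbf h). \tag{1}
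$$

## 3 Analysis of Hamming and Subset 0/1 Loss

The analysis begins with the risk minimizers, continues with the ratio bound, and ends with the two regret bounds.

### 3.1 Risk Minimization

By (1), a vector $\mathbf s$ minimizes $R_s$ exactly when it is a *mode*, that is, $p(\mathbf y)\le p(\mathbf s)$ for all $\mathbf y$. A vector $\mathbf h$ minimizes $R_H$ exactly when $\Pr(Y_i=h_i)\ge 1/2$ for all $i$.

In [1], the minimizers are treated as unique and the regret bounds are strict. To cover ties as well, call a choice of minimizers $\mathbf s$ of $R_s$ and $\mathbf h$ of $R_H$ *regular* if either $\mathbf s=\mathbf h$, or neither vector minimizes the other risk.

Unique minimizers are regular. Moreover, every distribution has a regular choice: take a common minimizer if there is one, and choose arbitrarily otherwise. The bounds will be proved with "$\le$" for all choices and with "$<$" for regular ones. Strictness can fail under arbitrary tie-breaking (Section 3.4).

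### 3.2 Bound Analysis

The mutual bounds $R_s/m\le R_H\le R_s$ of [1] hold because $1\le d_H(\mathbf y,\mathbf h)\le m$ whenever $\mathbf y\neq\mathbf h$. For a mode $\mathbf s$ and any $\mathbf h$, they give $R_H(\mathbf s)\le R_s(\mathbf s)\le R_s(\mathbf h)\le mR_H(\mathbf h)$. The key step is to halve this factor $m$.

**Proposition 1.** *Let $m>3$ and let $\mathbf s$ be a mode. Then every $\mathbf h\in\mathcal Y$ satisfies*

$$
2R_H(\mathbf s)\le m\,R_H(\mathbf h),
$$

*with strict inequality if $\mathbf h$ is not a mode.*

*Proof.* The case $\mathbf h=\mathbf s$ is trivial, so let $d=d_H(\mathbf s,\mathbf h)\ge1$ and $k=m-d$. The claim is that $\mathbb E f(\mathbf Y)\le0$, where

$$
f(\mathbf y)=2\,d_H(\mathbf y,\mathbf s)-m\,d_H(\mathbf y,\mathbf h).
$$

Discard all negative terms of the expectation except the one at $\mathbf s$, where $f(\mathbf s)=-md$. In the positive terms, use $p(\mathbf y)\le p(\mathbf s)$. This gives

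$$
\mathbb E f(\mathbf Y)\le p(\mathbf s)\Big(-md+\sum_{\mathbf y:\,f(\mathbf y)>0}f(\mathbf y)\Big). \tag{2}
$$

If $d_H(\mathbf y,\mathbf h)\ge2$, then $f(\mathbf y)\le 2m-2m=0$. The remaining vectors are $\mathbf h$ and its neighbors:

| vectors $\mathbf y$ | number | $f(\mathbf y)$ | running total, starting from $-md$ |
|---|---|---|---|
| $\mathbf h$ | $1$ | $2d$ | $-(m-2)d$ |
| $\mathbf h$ with one bit flipped away from $\mathbf s$ | $k$ | $2d+2-m$ | $2m-d^2-k^2$ |
| $\mathbf h$ with one bit flipped toward $\mathbf s$ | $d$ | $2d-2-m$ | $-(m-2)k$ |

The values of $f$ start positive and decrease down the table, so the bracket in (2) equals one of the three running totals. None of them is positive, since $d^2+k^2\ge m^2/2\ge 2m$.

If $p(\mathbf h)<p(\mathbf s)$, then (2) is strict because $f(\mathbf h)>0$. □

### 3.3 Regret Analysis

From now on, $\mathbf s$ minimizes $R_s$ and $\mathbf h$ minimizes $R_H$. The next two statements are Propositions 3 and 4 of [1]. The first measures the cost of using $\mathbf h$ under the subset 0/1 loss.

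**Proposition 2.** *For every distribution,*

$$
R_s(\mathbf h)-R_s(\mathbf s)\le\frac12,
$$

*with strict inequality for regular choices. For each $m>1$, the supremum of the left side is $1/2$, even over distributions with unique minimizers.*

*Proof.* The regret is zero if $\mathbf s=\mathbf h$. Otherwise, any $i$ with $s_i\ne h_i$ satisfies

$$
R_s(\mathbf h)-R_s(\mathbf s)=p(\mathbf s)-p(\mathbf h)\le\Pr(Y_i=s_i)\le\frac12 .
$$

For a regular choice, $\mathbf s$ does not minimize $R_H$, so the last inequality is strict for some such $i$.

For tightness, let $0<\varepsilon<1/8$. Give the vectors $10$, $01$ and $00$, padded with zeros, the probabilities $\frac12-\varepsilon$, $\frac12-2\varepsilon$ and $3\varepsilon$. The first vector is the unique mode, and the third is the unique minimizer of $R_H$. The regret is $\frac12-4\varepsilon$, which tends to $1/2$ as $\varepsilon\to0$. □

The second statement measures the cost of using $\mathbf s$ under the Hamming loss.

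**Proposition 3.** *For $m>3$ and every distribution,*

$$
R_H(\mathbf s)-R_H(\mathbf h)\le\frac{m-2}{m+2},
$$

*with strict inequality for regular choices. The supremum of the left side is $(m-2)/(m+2)$, even over distributions with unique minimizers.*

*Proof.* Put $a=R_H(\mathbf s)$ and $b=R_H(\mathbf h)$. The bitwise complement of $\mathbf s$ has Hamming risk $1-a$, so the optimality of $\mathbf h$ gives $a+b\le1$. Proposition 1 gives $2a-mb\le0$. Hence

$$
(m+2)(a-b)=(m-2)(a+b)+2(2a-mb)\le m-2 .
$$

For a regular choice, either $\mathbf h=\mathbf s$ and the regret is zero, or $\mathbf h$ is not a mode and $2a-mb<0$. The bound is strict in both cases.

For tightness, let $0<\varepsilon<1/4$. Spread mass $1-\varepsilon$ uniformly over the zero vector $\mathbf 0$, the all-ones vector $\mathbf 1$, and the $m$ neighbors of $\mathbf 1$. Add the remaining mass $\varepsilon$ to $\mathbf 0$, making it the unique mode. Each label equals $1$ with probability

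$$
q=(1-\varepsilon)\frac{m}{m+2}>\frac12,
$$

so $\mathbf 1$ is the unique minimizer of $R_H$. The regret is $q-(1-q)$, which tends to $(m-2)/(m+2)$ as $\varepsilon\to0$. □

### 3.4 Summary and Implications of Theoretical Results

This completes the proof of both regret bounds. The following observations show that the statements are sharp in three further respects.

- **The factor $m/2$ is optimal.** At $\varepsilon=0$, the last construction has $R_H(\mathbf 0)=m/(m+2)$ and $R_H(\mathbf 1)=2/(m+2)$.
- **Strictness needs a rule for ties.** At $\varepsilon=0$, the vectors chosen in both constructions remain minimizers, and both regret bounds hold with equality.
- **The assumption $m>3$ is needed.** For the uniform distribution on $\{000,110,111\}$, take $\mathbf s=000$ and $\mathbf h=110$. The Hamming regret is $5/9-3/9=2/9>1/5$. The violation persists when a little mass is moved to $000$ to make the mode unique.

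The last example also shows that one cannot simply assume the two minimizers to be complementary. For $m=d=3$, all totals in the table are nonpositive, so complementary minimizers do obey the bound $1/5$. Proposition 1 needs no such reduction, because the table treats all distances $d$ at once.

## 4 Conclusions

The constant $(m-2)/(m+2)$ comes from two facts about the Hamming risks of the joint mode and the vector of marginal modes: their sum is at most $1$, and the first is at most $m/2$ times the second. Step (2) is the familiar device of giving every positive term the largest permitted weight. Applied to the ratio, it leaves only three kinds of vectors to count, and the threshold $m>3$ appears as the inequality $m^2/2\ge2m$.
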